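# Tight Distribution-Free Bounds on the Bias of Model Averaging for Distributed Linear Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $K$ clients that each fit a linear classifier in $\mathbb R^d$ to $n$ samples, and a server that averages the $K$ models. We ask how often the average can err if every local model fits its own data. For every data distribution, with no margin, norm or smoothness assumption, we show that the 0-1 risk of the average is at most $1+\eta$ times the sum of the $d$ largest local training errors, plus $\mathcal O_\eta\big(d\log(enK/d)/n\big)$. Combining single-client guarantees gives a second term that is larger by a factor $\min(K,d)$, up to logarithms. Both of our terms are optimal. In particular, for models with zero local training error, the worst-case expected risk is $\Theta(\min\{1,d\log(enK/d)/n\})$ for all $n\ge d\ge3$ and all $K$. The growth in $\log K$ already occurs when every client runs the hard-margin support vector machine (SVM).

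## 1 Introduction

Averaging locally trained models is the simplest way to learn from distributed data. The population risk of the average is the sum of its empirical risk on the pooled data and its generalization error. The second quantity has been studied in detail. Barnes, Dytso and Poor [2] bounded it for Bregman and Lipschitz losses. Sefidgaran, Chor and Zaidi [1] used rate-distortion theory to obtain a margin bound for distributed SVM that decreases with the number $K$ of clients. Their approach has since been extended to several rounds [3] and to heterogeneous data [4].

Less is known about the first quantity. As pointed out in [1], the average need not fit the pooled data even when each local model fits its own. That paper isolates the discrepancy as a *bias term*, identifies its limit as $K\to\infty$, and leaves its further study open. Analyses of averaging such as [5] require smoothness and strong convexity, which the 0-1 loss lacks. McDonald, Hall and Mann [6] showed that averaged perceptrons can fail to separate a separable dataset, but did not quantify the failure for random data.

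To our knowledge, the best distribution-free estimate available comes from adding up single-client bounds, such as the Vapnik–Chervonenkis (VC) bound or the optimal SVM bound of [7]. Up to logarithms, this gives $\min(K,d)\,d/n$. With $K\ge d$ clients, it is vacuous until each client holds about $d^2$ samples.

An extreme case of the problem appears in discrete geometry. Take affine classifiers and only positive labels. Locally consistent models whose average is negative *everywhere* exist exactly when the convex hulls of the local datasets have no common point. Such intersections have been studied for random partitions by lifting to dimension about $dK$ [8], for balanced distributions [9], and for parts of size $\mathcal O(d^2\log d)$ [10]. A recent preprint uses Forster decompositions to work with parts of size $\mathcal O(d\log d)$ [11]. A risk bound requires more, since the error region of the average may be small and is determined by the data.

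In this work, we determine the worst-case risk of the average up to constant factors. Training errors add up across as many as $d$ clients. The statistical term does not: it is that of a single client, with $\log(n/d)$ replaced by $\log(nK/d)$. We prove matching lower bounds. We also give a distribution on which averaging many hard-margin SVMs is worse than keeping one of them.

The proof uses lossy compression, as in [1], but compresses a different object: the map that assigns to each misclassified point a client responsible for the error. It borrows precision sampling [12, 13] and random-sign sketches [14] from streaming algorithms, output codes [15] from multiclass learning, and the subsampling of votes from [16]. The optimal logarithm comes from decoding with many coarsely quantized halfspaces and then checking the answer with a few exact ones.

**Notation.** We write $[K]=\{1,\dots,K\}$ and $w_{1:K}=(w_1,\dots,w_K)$. Logarithms are natural, $\|\cdot\|$ is the Euclidean norm, and $\operatorname{sgn}(0)=+1$. The letter $C$ denotes a universal constant that may change between occurrences. Constants in $\mathcal O(\cdot)$ and $\Theta(\cdot)$ are universal unless indicated by a subscript. The growth function $G_{\mathcal C}(N)$ of a class of sets $\mathcal C$ is the largest number of subsets that it induces on $N$ points.

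## 2 Preliminaries and problem setup

Let $(X,Y)\in\mathbb R^d\times\{-1,+1\}$ be a random example. The losses below depend only on $U=YX$, whose distribution we denote by $\mu$. For $w\in\mathbb R^d$, $\theta\ge0$ and a dataset $S=(U_1,\dots,U_n)$, let
$$
\mathcal L_\theta(w)=\mu\{u:\langle w,u\rangle<\theta\},\qquad 
\hat{\mathcal L}_\theta(S,w)=\frac1n\sum_{j\in[n]}\mathbb 1_{\{\langle w,U_j\rangle<\theta\}}.
$$
We omit the subscript when $\theta=0$. We will use the relative deviation inequalities of Vapnik and Chervonenkis in the following form.

**Theorem 1** (see [17, Theorem 5.1]). *Let $\hat P$ be the empirical measure of $N$ independent samples from $P$, and let $\mathcal C$ be a class of sets. With probability at least $1-\delta$, every $A\in\mathcal C$ satisfies*
$$
\Big(\sqrt{P(A)}-\sqrt{\hat P(A)}\Big)^2\le\frac{4\big(\log G_{\mathcal C}(2N)+\log(8/\delta)\big)}{N}.
$$

All our classes are Borel families with finitely many real parameters, so the usual measurability conditions hold.

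**Problem setup.** We adopt the homogeneous setting of [1]. Client $i\in[K]$ holds $S_i=(U_{i,1},\dots,U_{i,n})\sim\mu^{\otimes n}$, independently of the other clients, and sends $W_i\in\mathbb R^d$. The server outputs $\overline W=(W_1+\dots+W_K)/K$. The pooled empirical risk is $\hat{\mathcal L}(S_{1:K},w)=\frac1K\sum_i\hat{\mathcal L}(S_i,w)$. The generalization error and the bias term are
$$
\operatorname{gen}(S_{1:K},\overline W)=\mathcal L(\overline W)-\hat{\mathcal L}(S_{1:K},\overline W),\qquad
\Delta\hat{\mathcal L}=\hat{\mathcal L}(S_{1:K},\overline W)-\frac1K\sum_{i\in[K]}\hat{\mathcal L}(S_i,W_i).
$$
The local algorithms are called *consistent* if $\hat{\mathcal L}(S_i,W_i)=0$ almost surely for all $i$. Throughout, $n\ge d$, and we write
$$
\rho=\frac dn\log\frac{enK}{d},\qquad \xi=\rho+\frac{\log(1/\delta)}{n}.
$$

## 3 Bounds on the risk of the aggregated model

We first give a tail bound that holds uniformly over the local models. We then show that it determines the worst-case expected risk.

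### 3.1 Tail bound

Denote the sum of the $\min(K,d)$ largest local empirical risks by
$$
\Sigma_d(w_{1:K})=\max_{I\subseteq[K],\,|I|\le d}\ \sum_{i\in I}\hat{\mathcal L}(S_i,w_i).
$$
A first estimate is immediate. By Carathéodory's theorem, $\overline w$ is a nonnegative combination of at most $d$ local models, and it can err only where one of them does. Applying Theorem 1 to each client gives, with probability at least $1-\delta$,
$$
\mathcal L(\overline w)\le2\Sigma_d(w_{1:K})+C\min(K,d)\,\frac{d\log(en/d)+\log(K/\delta)}{n}.\tag{1}
$$

This estimate pays for describing each model separately. It suffices, however, to name one erring client for each point misclassified by $\overline w$. After a random rescaling of the models, one such client often dominates all the others at that point. A combination of the models with random signs then reveals the sign given to this client, up to a small noise. About $\log K$ combinations therefore identify the client. Since the decoder tolerates noise, each combination can be quantized to $\mathcal O(d)$ bits. This leads to our main result.

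**Theorem 2.** *Let $\mu$ be any distribution on $\mathbb R^d$, and let $\eta\in(0,1]$ and $\delta\in(0,1)$. With probability at least $1-\delta$, simultaneously for all $w_1,\dots,w_K\in\mathbb R^d$,*
$$
\max\big\{\mathcal L(\overline w),\,\hat{\mathcal L}(S_{1:K},\overline w)\big\}
\le(1+\eta)\,\Sigma_d(w_{1:K})+\frac{C\log^2(e/\eta)}{\eta}\cdot\frac{d\log(enK/d)+\log(1/\delta)}{n}.
$$

The proof is given in Appendix B.1. For consistent local algorithms, the risk and the bias term are thus $\mathcal O(\xi)$ with probability at least $1-\delta$. Combining this with Theorem 1 on the pooled data gives $|\operatorname{gen}(S_{1:K},\overline W)|=\mathcal O(\xi/\sqrt K)$, a fast rate in $n$ at zero margin.

**Remark 1.** The first term cannot be improved. Let $k=\min(K,d)$ and $\alpha\in(0,1]$. Let $\mu$ put mass $\alpha/k$ on each of the basis vectors $e_1,\dots,e_k$, and the remaining mass on the origin. Assign the models $-e_1,\dots,-e_k$ cyclically to the clients. Every local model has risk $\alpha/k$, whereas $\mathcal L(\overline w)=\alpha$. Moreover, $\Sigma_d(w_{1:K})\to\alpha$ as $n\to\infty$.

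**Remark 2.** The bound is uniform in $w_{1:K}$, and the losses are invariant under positive scaling. It therefore covers positive aggregation weights chosen after seeing the data, and local models produced by any number of communication rounds. Applying it in dimension $d+1$ to $(u,1)$ and $(w_i,-\theta)$ gives the same statement for the margin losses $\mathcal L_\theta$ and $\hat{\mathcal L}_\theta$, simultaneously for all $\theta$. Letting $\theta\downarrow0$ covers the convention in which ties count as errors.

### 3.2 In-expectation bound

Let $\mathcal R(n,K,d)$ be the supremum of $\mathbb E[\mathcal L(\overline W)]$ over all distributions and all consistent local algorithms.

**Theorem 3.** *For all $n\ge d\ge3$ and $K\ge1$,*
$$
\frac1{384}\min\{1,\rho\}\ \le\ \mathcal R(n,K,d)\ \le\ \min\{1,C\rho\}.
$$
*The lower bound holds with strictly separable distributions and with local models of norm at most $1$ that strictly separate their own data. If $K$ exceeds a universal constant, the supremum of $\mathbb E[\Delta\hat{\mathcal L}]$ is also $\Theta(\min\{1,\rho\})$.*

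The proof is given in Appendix B.2. A centralized learner holding all $nK$ samples has worst-case risk $\mathcal R(nK,1,d)=\Theta(\rho/K)$. Hence
$$
\mathcal R(n,K,d)=\Theta\big(\min\{1,\ K\cdot\mathcal R(nK,1,d)\}\big).
$$
In the worst case, distributing the data multiplies the risk by order $K$, with no additional logarithm.

## 4 Distributed support vector machines

We now take the setting of [1, Section 4], in which data and models are bounded. By the *hard-margin SVM* we mean the unit vector that maximizes $\min_j\langle w,U_{i,j}\rangle$. When all clients use the same algorithm, $\overline W\to\mathbb E[W_1]$ almost surely as $K\to\infty$. For consistent algorithms, $\mathcal L(\mathbb E[W_1])$ is the limiting bias identified in [1].

The next result shows that a margin stops the growth in $K$. It also shows that this growth does occur for the SVM.

**Theorem 4.**

*i) Let $0<\theta\le B$. Suppose that, almost surely, $\|X\|\le B$, $\|W_i\|\le1$ and $\hat{\mathcal L}_\theta(S_i,W_i)=0$ for all $i$. Then*
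$$
\mathbb E[\mathcal L(\overline W)]\le\frac{Cd}{n}\log\Big(\frac{en}{d}\min\Big\{K,\frac B\theta\Big\}\Big).
$$
*If the clients use the same algorithm, then also $\mathcal L(\mathbb E[W_1])\le\frac{Cd}{n}\log\frac{enB}{d\theta}$.*

*ii) Let $d\ge3$ and $k\ge1$ be integers, and let $n\ge4d\log(ek)$. There is a distribution on which the hard-margin SVM satisfies the assumptions of part i) with $B/\theta=100k\sqrt d$, and on which*
$$
\mathbb E[\mathcal L(W_1)]\le\frac dn,\qquad
\inf_{K\ge k}\mathbb E[\mathcal L(\overline W)]\ge\frac{d\log(ek)}{48n},\qquad
\mathcal L(\mathbb E[W_1])\ge\frac{d\log(ek)}{3n}.
$$

The proof is given in Appendix B.3. In the experiments of [1], the risk of distributed SVM decreases with $K$. Part ii) shows that this is not a general property, even for separable and homogeneous data.

**Remark 3.** Let $\kappa=\min\{K,B/\theta\}$. If $\kappa\ge200n$ and $n\ge4d\log(e\kappa)$, the two parts match up to constants. To see this, take $k=\lfloor\kappa/(100\sqrt d)\rfloor\ge\sqrt{\kappa/200}$ in part ii).

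## 5 Concluding remarks

We determined, up to universal constants, the worst-case risk of averaging consistent linear classifiers, and we obtained the optimal dependence on the local training errors. Three questions remain open. (i) For the hard-margin SVM itself, our bounds $d\log(eK)/n$ and $d\log(enK/d)/n$ match only when $K$ is at least a fixed power of $n/d$. (ii) We have not determined the best dependence on $\eta$ in Theorem 2. (iii) The proof uses that all clients sample from the same distribution, and it would be useful to know how much heterogeneity the bound tolerates.

# Appendices

Appendix A states the standard facts that we use. Appendix B proves the theorems and then the auxiliary lemmas.

## A Background on halfspaces

Let $\mathcal H=\{u\mapsto\operatorname{sgn}\langle v,u\rangle:v\in\mathbb R^d\}$. This class has VC dimension $d$.

- **Sauer's lemma.** The class $\mathcal H$ realizes at most $(eN/d)^d$ sign patterns on $N\ge d$ points.
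- **Haussler's bound [18].** For every probability measure $\nu$ and every $\epsilon\in(0,1]$, there is a set $\mathcal N\subseteq\mathcal H$ of size at most $e(d+1)(2e/\epsilon)^d\le(30/\epsilon)^d$ such that each $h\in\mathcal H$ has some $g\in\mathcal N$ with $\nu\{g\ne h\}\le\epsilon$. We call $\mathcal N$ an *$\epsilon$-cover under $\nu$*.
- **Carathéodory's theorem for cones.** A nonzero nonnegative combination of vectors in $\mathbb R^d$ is a positive combination of at most $d$ of them.

## B Proofs

### B.1 Proof of Theorem 2

We first reduce the theorem to the following claim.

**Claim.** *If $K\le d$, then with probability at least $1-\delta$, for all $w_{1:K}$,*
$$
\mathcal L(\overline w)\le(1+\eta)\sum_{i\in[K]}\hat{\mathcal L}(S_i,w_i)+\frac{C\log^2(e/\eta)}{\eta}\,\xi.\tag{2}
$$

For general $K$, there are at most $K^d$ nonempty sets $I\subseteq[K]$ with $|I|\le d$. Apply the claim to each of them with failure probability $\delta/(2K^d)$. Since $d\log K\le n\rho$, this changes only the constant.

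If $\overline w=0$, its risk is zero. Otherwise $\overline w=\sum_{i\in I}a_iw_i$ for one of these sets, with all $a_i>0$. Applying (2) to $(a_iw_i)_{i\in I}$ gives the stated bound on $\mathcal L(\overline w)$.

By Theorem 1 on the pooled data, with probability at least $1-\delta/2$, every $w$ satisfies
$$
\hat{\mathcal L}(S_{1:K},w)\le(1+\eta)\mathcal L(w)+\frac{C\xi}{\eta K}.
$$
Replacing $\eta$ by $\eta/3$ throughout proves the theorem.

It remains to prove the claim, so assume $K\le d$. On $\Omega=[K]\times\mathbb R^d$, define two measures of total mass $K$:
$$
Q(A)=\sum_{i\in[K]}\mu\{u:(i,u)\in A\},\qquad
\hat Q(A)=\frac1n\sum_{i\in[K]}\sum_{j\in[n]}\mathbb 1_{\{(i,U_{i,j})\in A\}}.
$$
Say that coordinate $i$ *dominates* $y\in\mathbb R^K$ if $y_i<0$ and $y_i^2\ge8\sum_{j\ne i}y_j^2$. At most one coordinate can dominate. We use three lemmas, proved in Appendices B.4–B.6.

**Lemma 1.** *Let $\mathcal C$ be a class of subsets of $\Omega$. With probability at least $1-\delta$, every $A\in\mathcal C$ satisfies*
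$$
\Big(\sqrt{Q(A)}-\sqrt{\hat Q(A)}\Big)^2\le\zeta:=8\rho+\frac{4\big(\log G_{\mathcal C}(2nK)+\log(8/\delta)\big)}{n}.
$$

**Lemma 2.** *Let $x\in\mathbb R^K$ satisfy $\sum_ix_i<0$, and let $t_1,\dots,t_K$ be independent and uniform on $(0,1]$. Then $(x_i/t_i)_{i\in[K]}$ has a dominating coordinate with probability at least $1/48$.*

**Lemma 3.** *Let $y\in\mathbb R^K$, and let $s$ be uniform on $\{\pm1\}^K$.*

- *(a) If $y_i\ge0$, then $\mathbb E[s_i\operatorname{sgn}\langle s,y\rangle]\ge0$.*
- *(b) If $i$ dominates $y$, then $\operatorname{sgn}\langle s,y\rangle=-s_i$ with probability at least $15/16$.*

Put $\epsilon=\eta/30$. We may assume $\epsilon\ge d/n$, since otherwise the right side of (2) exceeds $1$ for $C\ge30$. Set
$$
R=\lceil48\log(1/\epsilon)\rceil,\qquad m=\lceil32\log(K/\epsilon)\rceil,\qquad J=\lceil15\log(R^2/\epsilon)\rceil,\qquad\epsilon'=\frac{\epsilon}{16R}.
$$

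**Step 1: a class of test sets, chosen before the data.** Fix a $(d/n)$-cover under $\mu$. Let $\mathcal F$ consist of the sets $\{h=-1\}$, with $h$ in this cover, that have positive measure. For each $F\in\mathcal F$, fix an $\epsilon'$-cover $\mathcal N_F$ under $\mu(\cdot\mid F)$.

A *candidate set* is specified by a set $F\in\mathcal F$, vectors $s^1,\dots,s^m\in\{\pm1\}^K$, and functions $g_{r,l}\in\mathcal N_F$ for $r\in[R]$ and $l\in[m]$. Let $f_r(u)$ be the smallest index $i$ that minimizes $\sum_{l\in[m]}s_i^l\,g_{r,l}(u)$. The candidate set is
$$
A=\{(f_r(u),u):u\in F,\ r\in[R]\},\qquad\text{so that}\qquad Q(A)\le R\,\mu(F).\tag{3}
$$

A *check set* is specified by vectors $\sigma^1,\dots,\sigma^J\in\{\pm1\}^K$ and functions $h_{r,l}\in\mathcal H$ for $r\in[R]$ and $l\in[J]$. It is
$$
V=\Big\{(i,u):\ \min_{r\in[R]}\sum_{l\in[J]}\sigma_i^l\,h_{r,l}(u)\le-\frac J2\Big\}.
$$

Let $\mathcal C$ consist of all candidate sets $A$ and all intersections $A\cap V$. By Appendix A,
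$$
\log G_{\mathcal C}(2nK)\le\log2+d\log\frac{30n}{d}+(m+J)K+Rmd\log\frac{30}{\epsilon'}+RJd\log\frac{2enK}{d}.
$$
Here $K\le d$, and each of $R$, $J$ and $\log(30/\epsilon')$ is $\mathcal O(\log(1/\epsilon))$. Also, $m=\mathcal O(\log(enK/d))$ because $\epsilon\ge d/n$. Therefore
$$
\zeta\le C\log^2(1/\epsilon)\,\xi.\tag{4}
$$

Fix datasets for which the conclusion of Lemma 1 holds. Then every $T\in\mathcal C$ satisfies
$$
\hat Q(T)\le2Q(T)+2\zeta,\qquad Q(T)\le(1+\epsilon)\hat Q(T)+2\zeta/\epsilon.\tag{5}
$$
Fix also arbitrary $w_{1:K}$. All randomness in the remaining steps is auxiliary.

**Step 2: assigning errors to clients.** Let
$$
E=\{u:\langle\overline w,u\rangle<0\},\qquad\alpha=\mu(E),\qquad\Sigma=\sum_{i\in[K]}\hat{\mathcal L}(S_i,w_i).
$$
If $\alpha<d/(\epsilon n)$, then (2) holds. Otherwise, choose $F\in\mathcal F$ with $\mu(E\triangle F)\le d/n\le\epsilon\alpha$. In particular, $\mu(F)\le2\alpha$.

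For $t^1,\dots,t^R\in(0,1]^K$, write $y^r(u)=(\langle w_i,u\rangle/t_i^r)_{i\in[K]}$. Suppose the $t^r$ are independent and uniform, and fix $u\in E$. By Lemma 2, the probability that no $y^r(u)$ has a dominating coordinate is at most $(47/48)^R\le\epsilon$.

By Fubini's theorem, we can fix $t^1,\dots,t^R$ so that the set $E_0\subseteq E$ of points with no dominating coordinate for any $r$ satisfies $\mu(E_0)\le\epsilon\alpha$. For $u\in E\setminus E_0$, let $r(u)$ be the first $r$ for which $y^r(u)$ has a dominating coordinate, and let $i(u)$ be that coordinate.

**Step 3: coarse quantization.** For $r\in[R]$ and $s\in\{\pm1\}^K$, define
$$
h_r^s(u)=\operatorname{sgn}\langle s,y^r(u)\rangle=\operatorname{sgn}\Big\langle\sum_{i\in[K]}\frac{s_iw_i}{t_i^r},\,u\Big\rangle.
$$
This function belongs to $\mathcal H$. Choose $g_r^s\in\mathcal N_F$ with $\mu(F\cap\{g_r^s\ne h_r^s\})\le\epsilon'\mu(F)$.

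Let $F_0$ be the set of $u\in F$ such that, for some $r$, we have $g_r^s(u)\ne h_r^s(u)$ for more than a fraction $1/16$ of the vectors $s$. Markov's inequality and a union bound over $r$ give $\mu(F_0)\le16R\epsilon'\mu(F)\le2\epsilon\alpha$. Thus
$$
D=(E\cap F)\setminus(E_0\cup F_0)\qquad\text{satisfies}\qquad\mu(D)\ge(1-4\epsilon)\alpha.
$$

Now draw $s^1,\dots,s^m,\sigma^1,\dots,\sigma^J$ independently and uniformly from $\{\pm1\}^K$. Let $A$ be the candidate set given by $F$, the vectors $s^l$, and $g_{r,l}=g_r^{s^l}$. Let $V$ be the check set given by the vectors $\sigma^l$ and $h_{r,l}=h_r^{\sigma^l}$. The random sets $A$ and $V$ are independent. Every realization of $A$ and of $A\cap V$ lies in $\mathcal C$.

**Step 4: the population mass of $A\cap V$.** Fix $u\in D$, and write $r=r(u)$ and $i=i(u)$. By Lemma 3(b) and the definition of $F_0$, a uniform $s$ satisfies $g_r^s(u)=-s_i$ with probability at least $7/8$.

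For $j\ne i$, the variable $(s_j-s_i)g_r^s(u)$ lies in $[-2,2]$. Its mean is at least
$$
\mathbb E[(s_j-s_i)(-s_i)]-4\cdot\tfrac18=\tfrac12.
$$
Hoeffding's inequality and a union bound over $j$ give $\mathbb P(f_r(u)\ne i)\le Ke^{-m/32}\le\epsilon$.

By Lemma 3(b) again, $\sigma_ih_r^\sigma(u)$ has mean at most $-7/8$ for uniform $\sigma$. Hoeffding's inequality gives $\mathbb P((i,u)\notin V)\le e^{-9J/128}\le\epsilon$.

Hence $(i(u),u)\in A\cap V$ with probability at least $1-2\epsilon$. Integrating over $D$,
$$
\mathbb E[Q(A\cap V)]\ge(1-6\epsilon)\alpha.\tag{6}
$$

**Step 5: the empirical mass of $A\cap V$.** The pairs $(i,u)$ with $\langle w_i,u\rangle<0$ have total $\hat Q$-mass $\Sigma$. For any other pair, $y_i^r(u)\ge0$ for every $r$. Lemma 3(a) and Hoeffding's inequality then give
$$
\mathbb P((i,u)\in V)\le Re^{-J/8}\le\epsilon/R.
$$
By (3) and (5), every realization of $A$ has $\hat Q(A)\le4R\alpha+2\zeta$. Since $A$ and $V$ are independent,
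$$
\mathbb E[\hat Q(A\cap V)]\le\Sigma+\frac\epsilon R\,\mathbb E[\hat Q(A)]\le\Sigma+4\epsilon\alpha+\zeta.\tag{7}
$$

**Step 6: conclusion.** Apply the second inequality of (5) to $A\cap V$ and take expectations. Using (6), (7) and $\epsilon\le1/30$, we obtain
$$
(1-11\epsilon)\alpha\le(1+\epsilon)\Sigma+3\zeta/\epsilon.
$$
Thus $\alpha\le(1+\eta)\Sigma+5\zeta/\epsilon$. Together with (4), this proves (2). ∎

### B.2 Proof of Theorem 3

**Upper bound.** Take $\eta=1$ in Theorem 2 and integrate the tail. For consistent algorithms, both $\mathbb E[\mathcal L(\overline W)]$ and $\mathbb E[\Delta\hat{\mathcal L}]$ are at most $C\rho$.

**Lower bound.** We first show that, for every $K$,
$$
\mathcal R(n,K,d)\ge\frac{d\log(en/d)}{64n}.\tag{8}
$$
This is a version of the classical coupon-collector bound for consistent learners (see, e.g., [19]). Set
$$
a=\Big\lfloor\frac{d-1}2\Big\rfloor\ge\frac d4,\qquad b=\big\lceil\sqrt{n/d}\,\big\rceil,\qquad p=\frac{\log(eb)}{2n}.
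$$
Since $\log(eb)\le b\le2\sqrt{n/d}$, we have $abp\le1$ and $p\le1/2$. Let $\mu$ put mass $p$ on $(1,t,\dots,t^{d-1})$ for each $t\in[ab]$, and the remaining mass on $(1,0,\dots,0)$, which corresponds to $t=0$. Split $[ab]$ into $a$ blocks of size $b$.

Client 1 selects, in each block, the first value absent from its sample, if there is one. Let $T$ be the set of selected values. The client sends the normalized coefficient vector of
$$
t\longmapsto\prod_{\tau\in T}\big((t-\tau)^2-\tfrac14\big).
$$
This polynomial has degree at most $d-1$. It is negative on $T$ and positive at all other integers. The other clients send $(c,0,\dots,0)$ with $c>0$. There are finitely many possible sets $T$, so for small enough $c$ we always have $\mathcal L(\overline W)=p|T|$.

Let $M$ be the number of values in a given block that are absent from $S_1$. Its mean is $\lambda=b(1-p)^n\ge be^{-2pn}=1/e$. Since $1-2p\le(1-p)^2$, we have $\mathbb E[M^2]\le\lambda+\lambda^2$. Hence $\mathbb P(M>0)\ge\lambda/(1+\lambda)>1/4$, and $\mathbb E[\mathcal L(\overline W)]\ge ap/4$. As $\log(eb)\ge\frac12\log(en/d)$, this proves (8).

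We combine (8) with Theorem 4 ii), whose proof is self-contained.

- If $n<4d$, then (8) gives $\mathcal R\ge1/256$.
- If $n\ge4d\log(eK)$, take $k=K$. Then
$$
\mathcal R\ge\frac dn\max\Big\{\frac{\log(eK)}{48},\frac{\log(en/d)}{64}\Big\}\ge\frac\rho{112}.
$$
- Otherwise, take the largest $k$ with $4d\log(ek)\le n$. Then $1\le k<K$ and $\log(ek)\ge\frac12\log(e(k+1))>n/(8d)$. Hence $\mathcal R\ge1/384$.

**Bias term.** For consistent algorithms, $\Delta\hat{\mathcal L}=\hat{\mathcal L}(S_{1:K},\overline W)$. Integrating Theorem 1 on the pooled data gives
$$
\mathbb E[\Delta\hat{\mathcal L}]\ge\tfrac12\mathbb E[\mathcal L(\overline W)]-C\rho/K.
$$
The function $\log(ex)/x$ decreases for $x\ge1$, so $\rho\le\log(eK)$. It follows that $\rho/K\le\min\{1,\rho\}\log(eK)/K$. The lower bound on the risk therefore transfers to the bias once $K$ exceeds a universal constant. ∎

### B.3 Proof of Theorem 4

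**Part i).** We may assume $n\ge d+1$, since the bound is otherwise trivial. Let $k=\lceil2B^2/\theta^2\rceil\le3B^2/\theta^2$. If $K\le k$, then $K\le3\min\{K,B/\theta\}^2$, and the result follows by integrating Theorem 2.

Suppose $K>k$. Let $I$ be an independent, uniformly random $k$-subset of $[K]$, and let $\overline W_I$ be the average of the models in $I$. Condition on $W_{1:K}$, and fix $u$ with $\|u\|\le B$ and $\langle\overline W,u\rangle<0$. Then $\langle\overline W_I,u\rangle$ has negative mean and variance at most $B^2/k\le\theta^2/2$. By Chebyshev's inequality, it is less than $\theta$ with probability at least $1/2$. Therefore
$$
\mathbb E[\mathcal L(\overline W)]\le2\,\mathbb E[\mathcal L_\theta(\overline W_I)]\le\frac{Cd}{n}\log\frac{enk}{d}.
$$
The second inequality is the margin version of Theorem 2 from Remark 2, applied for each fixed $I$ and integrated. This proves the first statement.

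By Fatou's lemma, $\mathcal L$ is lower semicontinuous. Since $\overline W\to\mathbb E[W_1]$ almost surely, a second application gives $\mathcal L(\mathbb E[W_1])\le\liminf_{K\to\infty}\mathbb E[\mathcal L(\overline W)]$. This proves the second statement.

**Part ii).** Let $e_0,\dots,e_{d-1}$ be an orthonormal basis, and set
$$
q=\frac1{ek},\qquad p=\frac{\log(ek)}{2n},\qquad\gamma=\frac{q}{10\sqrt d}.
$$
Let $\mu$ put mass $p$ on $u_j=e_j-e_0/\sqrt d$ for each $j\in[d-1]$, and the remaining mass on $u_0=\gamma e_0$. All these points have norm at most $B=\sqrt2$.

We have $(d-1)p\le1/8$. A client misses a given $u_j$, $j\ge1$, with probability $(1-p)^n\ge e^{-2pn}=q$. It misses $u_0$ with probability
$$
\beta\le8^{-n}\le q^{8d}\le10^{-6}\,q/\sqrt d.
$$

Suppose a client sees $u_0$ and exactly those $u_j$ with $j\in T\subseteq[d-1]$. Its SVM is $v/\|v\|$, where $v$ has minimum norm subject to $\gamma v_0\ge1$ and $v_j\ge1+v_0/\sqrt d$ for $j\in T$. Thus
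$$
v_0=\frac1\gamma,\qquad v_j=\Big(1+\frac1{\gamma\sqrt d}\Big)\mathbb 1_{\{j\in T\}},\qquad1\le\gamma\|v\|\le\sqrt5.
$$
For $j\in T$, the client's margin on $u_j$ is $1/\|v\|\le\gamma$. For $j\in[d-1]\setminus T$, it is at most $-1/\sqrt{5d}$.

Taking $T=[d-1]$ shows that $\mu$ is separable with margin at least $\gamma/\sqrt5\ge B/(100k\sqrt d)$. Every local SVM therefore has at least this margin on its own data. A single client errs only on points it has not seen, so
$$
\mathbb E[\mathcal L(W_1)]\le(d-1)pe^{-pn}+\beta\le d/n.
$$

Fix $j\in[d-1]$. Let $M_0$ count the clients that miss $u_0$, and let $M_j$ count those that see $u_0$ but miss $u_j$. Then
$$
K\langle\overline W,u_j\rangle\le K\gamma+\sqrt2\,M_0-\frac{M_j}{\sqrt{5d}}.\tag{9}
$$
Here $\mathbb E[M_0]=K\beta$, and $M_j$ is binomial with mean $\lambda\ge K(q-\beta)\ge0.99qK$. Taking expectations in (9) gives $\langle\mathbb E[W_1],u_j\rangle<0$. Hence
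$$
\mathcal L(\mathbb E[W_1])\ge(d-1)p\ge\frac{d\log(ek)}{3n}.
$$

Finally, let $K\ge k$, so that $\lambda\ge0.36$. The Paley–Zygmund and Markov inequalities give
$$
\mathbb P(M_j\ge\lambda/2)\ge\frac{\lambda}{4(1+\lambda)}\ge0.066,\qquad
\mathbb P\Big(M_0>\frac{qK}{100\sqrt d}\Big)\le10^{-4}.
$$
With probability at least $1/16$, the right side of (9) is therefore at most
$$
\frac{qK}{\sqrt d}\,(0.1+0.015-0.22)<0.
$$
Summing over $j$ gives $\mathbb E[\mathcal L(\overline W)]\ge(d-1)p/16\ge d\log(ek)/(48n)$. ∎

### B.4 Proof of Lemma 1

Draw $N=nK$ independent samples from the probability measure $Q/K$. Using $N!\ge(N/e)^N$ and $n!\le en(n/e)^n$, the probability that each client index appears exactly $n$ times is
$$
\frac{N!}{(n!)^KK^N}\ge(en)^{-K}.
$$
Conditionally on this event, the empirical measure has the law of $\hat Q/K$.

Apply Theorem 1 with failure probability $\delta(en)^{-K}$. The conditional failure probability is then at most $\delta$. Multiplying the resulting inequality by $K$ gives the lemma, with $4K\log(en)/n$ in place of $8\rho$. Since $K\le d\le n$,
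$$
K\log(en)=K\log\frac{enK}{d}+K\log\frac dK\le n\rho+d\le2n\rho.
$$
This gives the stated value of $\zeta$. ∎

### B.5 Proof of Lemma 2

Normalize so that $\sum_i|x_i|=1$, and put $y_i=x_i/t_i$. Then $\sum_{i:x_i<0}|x_i|\ge1/2$. For every $j$,
$$
\mathbb E[\min(y_j^2,16)]=\int_0^42z\,\mathbb P(|y_j|>z)\,dz\le8|x_j|.
$$
Markov's inequality applied to the truncated sum gives $\mathbb P\big(\sum_{j\ne i}y_j^2\ge16\big)\le1/2$.

If $x_i<0$, then $y_i\le-12$ with probability $|x_i|/12$, independently of the other coordinates. Since $12^2\ge8\cdot16$, coordinate $i$ dominates with probability at least $|x_i|/24$. These events are disjoint for different $i$, so their probabilities add up to at least $1/48$. ∎

### B.6 Proof of Lemma 3

Let $T=\sum_{j\ne i}s_jy_j$, which is independent of $s_i$. If $y_i\ge0$, then
$$
\mathbb E\big[s_i\operatorname{sgn}\langle s,y\rangle\mid T\big]=\tfrac12\big(\operatorname{sgn}(T+y_i)-\operatorname{sgn}(T-y_i)\big)\ge0.
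$$
This proves (a).

Suppose $i$ dominates $y$. Since $s_i\langle s,y\rangle=y_i+s_iT$, we have $\operatorname{sgn}\langle s,y\rangle=-s_i$ unless $s_iT\ge|y_i|$. By symmetry and Chebyshev's inequality, this event has probability at most $\mathbb E[T^2]/(2y_i^2)\le1/16$. This proves (b). ∎
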